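# The Limits of Staleness Reweighting: Fairness and Incentive Thresholds for Anonymous Buffered Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

FedStaleWeight aims to restore the influence of slow clients in buffered asynchronous federated learning using only staleness, with normalized weights, and without rewarding clients who slow down. We determine how much of this is achievable when the server may use the entire history of version numbers, but neither client identifiers nor update contents. Our model has discrete time, independent runtimes, a fixed buffer size $b$ and a deadline of $K$ ticks. The average update takes at most two ticks, and the population is large relative to $K$.

The best factor by which such a server can guarantee to raise the influence of a client with mean runtime $m$ is
$$b-(b-1)\exp\left(-\frac{m\log_b K}{K}\right)+o(1)\qquad(K\to\infty).$$
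For $m=o(K/\log K)$, no rule therefore beats plain averaging asymptotically in the worst case. A rule that stores one counter per model version attains this curve and is strategy-proof in the large-population limit.

Clients with a constant runtime $t$ are easy to recognize, but helping them creates an incentive to wait. If $t=o(\sqrt K)$, any rule that guarantees them a factor $\beta$ lets some client gain a factor $(1-o(1))\beta$ by holding finished updates. The exponent $1/2$ is sharp.

## 1 Introduction

### 1.1 Motivation and Background

In buffered asynchronous federated learning (AFL), the server aggregates whenever $b$ updates have arrived [2]. Under plain averaging, a client's influence is proportional to its speed. Ma, Tu, Chen and Janapa Reddi [1] treat the correction of this bias as a mechanism design problem with three requirements:

- *Anonymity:* weights are computed from staleness, without unique client identifiers.
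- *Normalization:* each aggregate is a convex combination of the buffered updates.
- *Strategy-proofness:* no client gains influence by slowing down.

Their rule, FedStaleWeight, weights an update by the *expected* staleness of its sender, which they estimate with a moving average for each client. That estimate requires linking the client's updates. An anonymous server sees only *realized* staleness.

The difference matters when clients drop out, a case that [1] leaves open. Consider a device that is usually fast but occasionally disappears for a long time. Its first update after an absence is visibly stale, but normalization limits the compensation that one update can receive. The rest must be paid through later updates, which look like everyone else's. Version numbers give the server a partial trail, because each one identifies the buffer in which the sender last appeared. We determine how far this trail can be followed.

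### 1.2 Our Contribution

All results concern the model of Section 3, with $b$ fixed and the number of clients large relative to $K$.

1. We find the asymptotically exact fairness guarantee of anonymous normalized rules, including rules with unlimited memory (Theorem 1). In the worst case, an absence can be compensated over about $\log_b K$ updates and no more.
2. We attain this guarantee with an explicit rule. The gain from adaptive waiting under this rule vanishes as the population grows.
3. We show that incentives prevent help even for clients of constant runtime $t$ when $t=o(\sqrt K)$. A second construction shows that the exponent cannot be increased (Theorem 2).
4. We derive an error floor for all anonymous normalized rules, on a population where identifiers would allow exactly equal influence. This floor and the incentive bound also apply to FedStaleWeight with a sliding window of at most $\sqrt K$ updates.

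## 2 Related Work

**Reweighting in FL.** We know of no earlier lower bound for normalized rules that see only version numbers. The closest results use client identities or give up normalization.

- *Speed-based weights:* Fraboni et al. [3] and Mahran et al. [4] scale updates by each client's computation time.
- *FedAU:* Wang and Ji [5] estimate weights from each client's participation history.
- *FedSWE:* Xiang et al. [6] multiply an update by the time since its sender last participated. These factors telescope to equal totals, but they are not normalized.
- *FedAVOT:* Rahimi and Kalogerias [7] characterize, through Hall-type inequalities, the influences achievable with normalized weights and known identities. Our lower bounds apply even where equal influence is feasible with identities.

**Techniques.** Our proofs build on three existing ideas.

- *Mixing:* repeated small shuffles hide a sender in a mix network [8, 9]. Here the buffers perform the shuffles. The variance contraction under random regrouping in Lemma 1 is classical and also underlies Moshpit SGD [10].
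- *Waiting:* Sun et al. [11] showed that waiting after short service times can improve the age of information. Our manipulation has the same form.
- *Large markets:* our positive incentive results are approximate, in the spirit of Azevedo and Budish [12].

## 3 Preliminaries

### 3.1 Buffered AFL Setting

Time runs in ticks, and $b,K\ge2$. Each of $n$ clients runs jobs one after another. Client $i$ has i.i.d. runtimes with law $\mu_i$ on $\{1,\dots,K\}$, mean $m_i$ and rate $r_i=1/m_i$. The list of laws is the *profile*. Put $R=\sum_i r_i$. A profile is *standard* if $n/R\le2$, so that the average update takes at most two ticks.

Clients are independent, and each joins at a uniform tick in $\{1,\dots,K!\}$. This choice only serves to make phases uniform. The lattice renewal theorem then gives, as $s\to\infty$,
$$\Pr[i\text{ delivers at tick }s\text{ and its last }j\text{ runtimes are }x_1,\dots,x_j]\to r_i\prod_{l=1}^j\mu_i(x_l).\tag{1}$$

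The updates delivered in a tick are placed in *slots* in uniformly random order and cut into buffers of size $b$. Any remainder forms one short buffer. Each buffer produces a new model version, from which its senders start their next jobs. First jobs start from the initial model and affect none of our limits.

An update $e$ receives the coefficient $W_e/b$. The *weights* $W_e$ are nonnegative and sum, in each buffer, to the size of that buffer. In particular $W_e\le b$. Plain averaging is $W_e=1$.

The *record* lists, for every tick and slot, the version from which that update was computed. A rule is **anonymous** if its weights are functions of the record so far and of independent coins. It may be designed with full knowledge of the profiles used in our lower bounds.

An update's version reveals its *duration* in ticks. It also reveals its *parents*, the updates in the buffer that produced that version. One parent came from the same client. Roughly $R/b$ versions are issued per tick, so $m_i/K$ corresponds to the ratio of expected to maximum staleness in [1].

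### 3.2 Defining Fairness and Incentives

Let $W_i(T)$ be the total weight of client $i$ through tick $T$. Its *influence* and its *boost* are
$$u_i=\liminf_{T\to\infty}\frac{\mathbb E W_i(T)}{\mathbb E\sum_jW_j(T)},\qquad \beta_i=m_i\liminf_{T\to\infty}\frac{\mathbb E W_i(T)}{T}.$$
When no client waits, $u_i=\beta_ir_i/R$. Plain averaging gives $\beta_i=1$, equal influence requires $\beta_i=m_iR/n$, and every rule has $\beta_i\le b$.

A *waiting strategy* delivers job $\ell$, of runtime $X_\ell$, after a duration $Y_\ell\in\{X_\ell,\dots,K\}$. The choice may depend on the client's joining time, its runtimes so far and private coins. For $\rho\ge1$, a rule is **$\rho$-strategy-proof** at a profile if no single client can multiply its influence by more than $\rho$ with a waiting strategy.

## 4 Algorithm

The server cannot tell which descendant of a very stale update belongs to the same client. It can favor all of them while they are still a small minority. Their number grows by a factor $b$ per generation, which suggests stopping after about $\log_bK$ generations.

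> **Algorithm 1: Lineage weighting**
>
> **Input:** depth $d=\lfloor\log_b(K/\log K)\rfloor$. Each version $v$ has a counter $C_v$, with $C_0=0$.
>
> For each buffer:
> 1. *Mark* each update independently with probability $Y/K$, where $Y$ is its duration.
> 2. Set $c_e=d$ if $e$ is marked. Otherwise set $c_e=\max(C_v-1,0)$, where $v$ is the version of $e$.
> 3. Call $e$ *favored* if $c_e\ge1$. Divide the buffer's weight equally among the favored updates, or among all updates if none is favored.
> 4. Give the new version the counter $\max_e c_e$.

An update is favored exactly when it, or an ancestor at most $d-1$ generations back, is marked. Every client earns marks at rate $1/K$ per tick whatever it does. This is the source of the incentive guarantee.

## 5 Theoretical Results

We prove the lower bounds in Appendix A and analyze the constructions in Appendix B.

**Notation.** "Large $n$" means that $n$ exceeds a threshold depending on $b$, $K$ and the stated constants. Put
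$$\Phi_K(m)=b-(b-1)\exp\left(-\frac{m\log_bK}{K}\right),\qquad \Delta_K=\frac{\log\log K}{\log K}.$$

**Theorem 1 (optimal anonymous fairness).** *For each $b$ there is a constant $C$ such that the following hold for all large $K$ and large $n$.*

*(a) For every $m\in[1,K]$ there is a standard profile with a client of mean runtime $m$ to which every anonymous rule gives boost at most $\Phi_K(m)+C\Delta_K$.*

*(b) At every standard profile, Algorithm 1 gives every client $i$ boost at least $\Phi_K(m_i)-C\Delta_K$. At every profile, it is $(1+O_{b,K}(n^{-1/2}))$-strategy-proof.*

The clients in part (a) are slow because they drop out. One might settle for helping *steady* clients, whose runtime always equals $t$. Without incentives this is easy. Giving each buffer's weight to its updates of duration at least $t$ yields boost $b-O_b(1/t)$ at standard profiles for large $n$, by Lemma 2 and Markov's inequality. The next theorem shows what this costs.

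**Theorem 2 (incentive threshold).** *Fix $b$.*

*(a) For every $\zeta>0$ there is $c_0>0$ such that the following holds whenever $2\le t\le c_0\sqrt K$ and $n$ is large. There are standard profiles $P$ and $P'$ that differ in one client and contain steady clients of runtime $t$. Every anonymous rule that is $\rho$-strategy-proof at $P$ gives these clients boost at most $(1+\zeta)\rho$ at $P'$.*

*(b) Let $\kappa\in(0,1/2]$, $\zeta>0$ and $c=\frac12b^{-2/\kappa}$. For large $K$, each integer $t\in[K^{1/2+\kappa},K]$ and large $n$, there is an anonymous rule with two properties at every standard profile. It is $(1+\zeta)$-strategy-proof, and it gives steady clients of runtime $t$ boost at least $1+c-\zeta$.*

The convergence bound of [1] contains a term that does not vanish with the step size. Its proof also assumes uniformly sampled buffers. When speeds differ, some term of this kind is unavoidable.

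**Corollary 1 (error floor).** *For each $b$, large $K$ and large $n$ divisible by $3$, there are a standard profile and convex $1$-smooth losses on $\mathbb R$ with $|F_i'|\le3$ for which the following hold. A normalized rule with identifiers gives every client influence exactly $1/n$. Under every anonymous rule, with one exact local gradient step and any sufficiently small constant step size, the long-run mean of $|f'(w)|^2$ is at least $1/60$. Here $f=\frac1n\sum_iF_i$, and the mean is in expectation, with rounds weighted by buffer size.*

**Corollary 2 (moving averages).** *Theorem 2(a) and Corollary 1 also hold for rules whose weights depend only on the last $\omega\le\sqrt K$ staleness values of each sender in the buffer. This includes FedStaleWeight with a sliding window of length $\omega$.*

## 6 Numerical Example

The lower bound is effective at moderate sizes. As in the experiments of [1], take $b=5$ and let two thirds of the clients be fast, with runtime $1$. The other third have runtime $1$ or $K$, with mean $5$. Their fair share is $33.3\%$.

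| Rule | Total influence of the slow third |
|---|---|
| Plain averaging | $1/11\approx9.1\%$ |
| Any anonymous rule, $K=10^3$, $n\ge300$ | at most $11.4\%$ |
| Any anonymous rule, $K=10^4$, $n\ge300$ | at most $9.5\%$ |
| Priority to slow clients using identifiers, $n\to\infty$ | $1-(10/11)^5\approx37.9\%$ |

The middle rows evaluate Proposition 1 at $d=11$ and $d=13$. No simulation is involved.

## 7 Discussion

In the worst case, version numbers give a normalized server the equivalent of a memory of $\log_bK$ updates per client. Incentives extend the resulting unfairness to steady clients, because an undercompensated client can imitate them by waiting.

The lower bounds do not cover unnormalized weights, persistent identifiers, trusted client-side counters or rules that inspect update contents. In particular, they do not cover FedStaleWeight with exact expected staleness. They show that this quantity carries information that an anonymous server cannot recover.

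Three questions remain open. Our constructions need very large populations, and we have not optimized that dependence. We have not determined the best strategy-proof boost for steady clients with $t$ between $\sqrt K$ and $K/\log K$. Finally, our incentive guarantees concern single clients who use only their own runtimes, so coalitions need further work.

# Appendix

## A Proofs of the Lower Bounds

We use four client types.

| Type | Runtime |
|---|---|
| $\mathsf F$ (fast) | $1$ |
| $\mathsf F^*$ (fast, with dropouts) | $K$ with probability $\varepsilon$, otherwise $1$ |
| $\mathsf S$ (steady) | $t$ |
| $\mathsf S^*$ (steady, with dropouts) | $K$ with probability $\varepsilon$, otherwise $t$ |

By symmetry, an anonymous rule gives clients of the same type the same expected weight at each tick.

### A.1 Buffers Erase Identity

Let $\mathcal T$ be the $\sigma$-field generated by the joining and delivery ticks of all clients.

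**Lemma 1.** *Fix ticks $s_0<\dots<s_d$ with $d\ge1$. Let $H'\subseteq H\ne\emptyset$ be $\mathcal T$-measurable sets of clients whose deliveries in $[s_0,s_d]$ occur exactly at these ticks. Let $\nu_j$ be the number of buffers at tick $s_j$ that contain a member of $H$, and put $\theta_j=\mathbb E[\nu_j\mid\mathcal T]/|H|$. Write $W(\cdot)$ for the total weight of a set of clients at tick $s_d$. Every anonymous rule satisfies*
$$\left|\mathbb E\left[W(H')-\frac{|H'|}{|H|}W(H)\,\middle|\,\mathcal T\right]\right|\le b\sqrt{|H|\,|H'|\,\theta_1\cdots\theta_{d-1}}.$$

*Proof.* Put $N=|H|$. The case $N=1$ is trivial, so assume $N\ge2$. Let $\mathcal G$ reveal $\mathcal T$, the server's coins, and all slots through tick $s_d$ except those of the members of $H$ at $s_1,\dots,s_d$. Then $\mathcal G$ determines the set $E_j$ of slots occupied by $H$ at tick $s_j$, and hence $\nu_j$.

Let $\lambda_j:E_j\to E_{j-1}$ send each slot to its owner's previous slot. Given $\mathcal G$, the maps $\lambda_1,\dots,\lambda_d$ are independent uniform bijections. The only further information in the record is the buffer containing $\lambda_j(e)$, for each $j$ and $e$. Given this information as well, the maps remain independent, and $\lambda_j(e)$ is uniform among the slots of $E_{j-1}$ in that buffer.

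For $e\in E_j$, let $\pi_j(e)$ be the probability that its owner lies in $H'$, given $\mathcal G$ and the record through $s_d$. Let $z_j(e)$ be the average of $\pi_j$ over the slots of $E_j$ in the buffer of $e$. The preceding paragraph shows that
$$\pi_j=z_{j-1}\circ\lambda_j.$$
By induction, $z_{j-1}$ is determined by $\mathcal G$ and $\lambda_1,\dots,\lambda_{j-1}$. Thus $z_j$ arises by randomly splitting the values of $z_{j-1}$ into $\nu_j$ groups of prescribed sizes and averaging within groups.

All these vectors have mean $\bar z=|H'|/N$. Put $V(z)=\sum_e(z(e)-\bar z)^2$. For a uniform sample of $g$ entries of $z$ drawn without replacement,
$$g\,\mathbb E(\text{sample mean}-\bar z)^2=\frac{N-g}{N(N-1)}V(z).$$
Summing over the groups gives
$$\mathbb E[V(z_j)\mid\mathcal G,\lambda_1,\dots,\lambda_{j-1}]=\frac{\nu_j-1}{N-1}V(z_{j-1})\le\frac{\nu_j}{N}V(z_{j-1}).$$
We have $V(z_0)\le|H'|$ and $V(\pi_d)=V(z_{d-1})$. The $\nu_j$ are independent given $\mathcal T$. Hence
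$$\mathbb E[V(\pi_d)\mid\mathcal T]\le|H'|\theta_1\cdots\theta_{d-1}.$$

The weights are determined by the record and the coins. The expectation in the lemma therefore equals $\mathbb E[\sum_{e\in E_d}W_e(\pi_d(e)-\bar z)\mid\mathcal T]$. Since $\sum_{e\in E_d}W_e^2\le b^2N$, the Cauchy–Schwarz inequality completes the proof. ∎

**Proposition 1.** *Suppose that fractions $a>0$ and $\delta>0$ of the clients have types $\mathsf F$ and $\mathsf F^*$, and that the remaining fraction $\gamma$ is arbitrary. For $d\ge1$, put*
$$m=1+\varepsilon(K-1),\qquad x=(1-\varepsilon)^d,\qquad\theta=\frac{1/b+1/n}{a}.$$
*Every anonymous rule satisfies*
$$\beta_{\mathsf F^*}\le\left(1+\frac\gamma a\right)x+\left(b+\frac\delta a\right)(1-x)+b\sqrt{\frac{m\,\theta^{d-1}}{\delta}}.$$
*This remains true with $\limsup$ in the definition of the boost.*

*Proof.* Use the ticks $s-d,\dots,s$ for large $s$. Let $H'$ be the set of $\mathsf F^*$ clients that deliver at all of them. Let $H$ consist of $H'$ and the $\mathsf F$ clients. Let $J$ count the other $\mathsf F^*$ clients that deliver at $s$. By (1),
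$$\mathbb E|H'|\to\delta nx/m,\qquad \mathbb EJ\to\delta n(1-x)/m.$$

A tick has at most $n/b+1$ buffers and $|H|\ge an$, so $\theta_j\le\theta$. Normalization gives $W(H)\le|H|+J+\gamma n$, and therefore
$$\frac{|H'|}{|H|}W(H)\le\left(1+\frac\gamma a\right)|H'|+\frac\delta aJ.$$
The $J$ other updates have total weight at most $bJ$. By Lemma 1 and Jensen's inequality, the expected weight of type $\mathsf F^*$ at tick $s$ is at most
$$\left(1+\frac\gamma a\right)\mathbb E|H'|+\left(b+\frac\delta a\right)\mathbb EJ+b\sqrt{n\,\theta^{d-1}\,\mathbb E|H'|}.$$
Let $s\to\infty$ and divide by $\delta n/m$. ∎

### A.2 Proof of Theorem 1(a)

We use the following elementary bound, valid for $q\in[0,1]$ and $d,d'\ge1$:
$$\left|(1-q)^d-e^{-qd'}\right|\le\frac1d+\frac{|d-d'|}{\min(d,d')}.\tag{2}$$

Take $n\ge K$ and apply Proposition 1 with
$$\gamma=0,\qquad\delta=\frac{\lfloor n/\log K\rfloor}{n},\qquad\varepsilon=\frac{m-1}{K-1},\qquad d=\lceil\log_b(K\log^3K)\rceil+1.$$
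The profile is standard because $a\ge1/2$. We have $\theta=(1+O(1/\log K))/b$, so $\theta^{d-1}=O(1/(K\log^3K))$. Since $\varepsilon\le m/K$,
$$\beta_{\mathsf F^*}\le b-(b-1)(1-m/K)^d+O(1/\log K).$$
Apply (2) with $q=m/K$ and $d'=\log_bK$. ∎

### A.3 Proof of Theorem 2(a)

We first choose a large constant $L\ge10$, then a small $c_0$, and finally a large $n$. The hypothesis on $t$ forces $K\ge4/c_0^2$. Put
$$k=\lfloor n/L\rfloor,\qquad\varepsilon=Lt/K,\qquad d=\lceil\sqrt K\rceil,\qquad x=(1-\varepsilon)^d\ge1-2Lc_0.$$

The profile $P'$ has $k$ clients of each of the types $\mathsf F^*$, $\mathsf S$ and $\mathsf S^*$. Its other clients have type $\mathsf F$. To obtain $P$, change one $\mathsf S^*$ client to $\mathsf F^*$. Both profiles are standard. The mean runtimes $m$ of $\mathsf F^*$ and $m'$ of $\mathsf S^*$ satisfy
$$Lt\le m\le m'\le(L+1)t.$$

**Step 1: type $\mathsf F^*$ receives almost no compensation at $P$.** In Proposition 1 we have $a\ge0.7$, $1/L\le\delta\le a$, $\gamma\le2/L$ and, for large $n$, $\theta\le3/4$. Hence
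$$\beta_{\mathsf F^*}(P)\le1+\frac3L+2bLc_0+b\sqrt{KL(3/4)^{d-1}}.\tag{3}$$

**Step 2: type $\mathsf F^*$ can cheaply imitate $\mathsf S^*$.** At $P$, let the changed client use the waiting strategy $Y_\ell=\max(X_\ell,t)$. The resulting process is exactly that of $P'$. Strategy-proofness gives
$$\frac{\beta_{\mathsf S^*}(P')}{m'R(P')}\le\rho\,\frac{\beta_{\mathsf F^*}(P)}{mR(P)}.$$
Since $R(P')\le R(P)$,
$$\beta_{\mathsf S^*}(P')\le\rho\,(1+1/L)\,\beta_{\mathsf F^*}(P).\tag{4}$$

**Step 3: the server cannot separate $\mathsf S^*$ from $\mathsf S$ at $P'$.** For large $s$, use the ticks $s_j=s-(d-j)t$. Let $H$ be the set of $\mathsf S$ and $\mathsf S^*$ clients whose deliveries in $[s_0,s_d]$ occur exactly at these ticks. Let $H'$ be its $\mathsf S^*$ members. Every $\mathsf S$ client that delivers at $s$ belongs to $H$, so $W(H)\ge W(\mathsf S)$.

In this step, $o(\cdot)$ refers to $n\to\infty$, uniformly over sufficiently large $s$. By (1) and Chebyshev's inequality, there is a $\mathcal T$-measurable event of probability $1-o(1)$ on which
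$$|H\setminus H'|=(1+o(1))\frac kt,\qquad|H'|=(1+o(1))\frac{kx}{m'}.$$
Its complement contributes $o(n)$ to any expected weight.

Put $N=|H|$, and let $n_j\in[n/2,n]$ be the number of deliveries at $s_j$. The difference $N-\nu_j$ is at least the number of full buffers whose first two slots both belong to $H$. Thus
$$\mathbb E[N-\nu_j\mid\mathcal T]\ge\left\lfloor\frac{n_j}{b}\right\rfloor\frac{N(N-1)}{n_j(n_j-1)}\ge\frac{N(N-1)}{2bn}.$$
On the event above, $N-1\ge n/(2Lt)$, so $\theta_j\le1-1/(4bLt)$. Also $(d-1)/t\ge1/(2c_0)$. Lemma 1 now gives
$$\mathbb EW(\mathsf S^*)\ge\frac{xt}{m'+t}\,\mathbb EW(\mathsf S)-bk\sqrt{\frac{2}{tm'}}\;e^{-1/(16bLc_0)}-o(n).$$
Average over $s$, take lower limits and multiply by $m'/k$:
$$\beta_{\mathsf S^*}(P')\ge\frac{1-2Lc_0}{1+1/L}\,\beta_{\mathsf S}(P')-b\sqrt{2(L+1)}\;e^{-1/(16bLc_0)}-o(1).\tag{5}$$

For fixed $L$, the terms involving $c_0$ or $K$ in (3) and (5) vanish as $c_0\to0$. Combining (3)–(5) and using $\rho\ge1$, we can make the bound on $\beta_{\mathsf S}(P')/\rho$ arbitrarily close to $(1+1/L)^2(1+3/L)$. This is below $1+\zeta$ for large $L$. ∎

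### A.4 Proof of Corollary 1

Take $2n/3$ clients of type $\mathsf F$ and $n/3$ of type $\mathsf F^*$ with mean $m=b$. The latter send a fraction $1/(2b+1)$ of the updates.

A rule with identifiers can give them all the weight of every buffer they enter. As $n\to\infty$, their total influence then tends to $1-(1+\frac1{2b})^{-b}$, which exceeds $1/3$ by Bernoulli's inequality. A suitable mixture with plain averaging gives them exactly $1/3$, so every client has influence $1/n$.

For anonymous rules, apply Proposition 1 with $d=\lceil\sqrt K\rceil$ and $n\ge30$, so that $\theta\le4/5$. It gives $\beta_{\mathsf F^*}\le1+o(1)$ as $K\to\infty$. The total influence of this type is therefore at most $1/5+o(1)$, also in the $\limsup$ sense.

Let $\chi(w)$ be $w$ clipped to $[-2,2]$. Set $F_i'(w)=\chi(w)-y_i$, where $y_i=1$ for type $\mathsf F^*$ and $y_i=0$ otherwise. Then $f'=\chi-1/3$. With step size $\eta$, each round moves the iterate by at most $3\eta$. After the first jobs, staleness is at most $\tau=2nK$. Whenever $|w|>2+3\eta\tau$, every buffered update points toward the origin, so the iterates are bounded.

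Let $U$ be the number of updates through tick $T$, and let $U^*$ be the total weight of type $\mathsf F^*$. Let $B_v$ be the buffer applied to the iterate $w_v$. Sum the update equations and replace each stale iterate by the current one. This gives
$$\sum_v|B_v|\,f'(w_v)\le U^*-U/3+3\eta\tau U+O(1),$$
where $O(1)$ does not depend on $T$. The long-run mean of $f'$ is thus at most $-2/15+o(1)+3\eta\tau$. Since $(2/15)^2>1/60$, Jensen's inequality proves the claim for large $K$ and small $\eta$. ∎

### A.5 Proof of Corollary 2

In the setting of Lemma 1, suppose that $d\ge\omega$. The last $\omega$ staleness values of a member of $H$ are determined by $\mathcal T$ and its slots at $s_0,\dots,s_d$. Apply one permutation of $H$ to the slot assignments at all these ticks. This preserves their conditional law and leaves the weight of each slot at $s_d$ unchanged.

All members of $H$ therefore have the same conditional expected weight, and Lemma 1 holds with right-hand side zero. Sections A.3 and A.4 use anonymity only through symmetry within types and through Lemma 1 with $d=\lceil\sqrt K\rceil\ge\omega$. ∎

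## B Proofs for the Constructions

### B.1 The Ancestry of an Update

Fix a client $i$ that uses any waiting strategy, while the others do not wait. The *$k$-neighborhood* of an update consists of its buffer and $k$ generations of ancestors of that buffer's updates, labeled with their durations.

We compare it with a *tree model*, in which all buffers are full and distinct updates have distinct parent buffers. The updates of $i$ form one line of ancestors and keep their actual durations. Every buffer on a line contains $b-1$ further updates, each of which starts a new line going backward. Independently for each new line, choose $j\ne i$ with probability $r_j/(R-r_i)$ and draw its durations i.i.d. from $\mu_j$.

Call an update *foreign* if it is not on the line of $i$. At a standard profile with $n\ge4$, each foreign update in the tree model has mean duration
$$\frac{n-1}{R-r_i}\le3.\tag{6}$$

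**Lemma 2.** *Condition on the whole trajectory of $i$. For all sufficiently large $s$, uniformly in this trajectory, the $k$-neighborhood of an update of $i$ at tick $s$ is within total variation distance $O_{b,K,k}(n^{-1/2})$ of the tree model.*

*Proof.* For each tick in $[s-kK,s]$ and each word $x\in\{1,\dots,K\}^{k+1}$, count the clients other than $i$ that deliver at that tick with most recent durations $x$. This count is a sum of independent indicators and is independent of the trajectory of $i$. Its variance is at most $n$. By (1), its mean tends to $\sum_{j\ne i}r_j\prod_l\mu_j(x_l)$.

We have $R-r_i\ge(n-1)/K$. Each of these ticks therefore has $\Omega(n)$ deliveries, except with probability $O(1/n)$. Moreover, the empirical law of the words at each tick is within expected total variation $O(n^{-1/2})$ of the law of a new line.

Now condition on all trajectories and reveal the neighborhood one buffer at a time. The number of steps is bounded in terms of $b$ and $k$. At each step, the new updates are sampled uniformly without replacement from the unrevealed deliveries of one tick. The probability of meeting a short buffer or a previously encountered client is $O(1/n)$. Up to that error, the draws can be coupled with independent draws from the empirical laws. Coupling these with the tree model and averaging over the other clients' trajectories proves the lemma. ∎

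### B.2 Proof of Theorem 1(b)

Fix a client $i$, and put $m=m_i$ and $q=m/K$. Call an update of $i$ *self-favored* if one of the last $d$ updates of $i$, including this one, is marked.

In the tree model, condition on the trajectory and marks of $i$. An update then has expected weight $v_1$ if it is self-favored and $v_0$ otherwise. These numbers depend only on the other clients' laws. A favored update has weight at least $1$, and an unfavored update has weight at most $1$. Hence $v_1\ge1$ and $v_1\ge v_0\ge0$.

Let $N_T$ and $Z_T$ count the updates and the self-favored updates of $i$ through tick $T$. By Lemma 2, under every waiting strategy,
$$\mathbb EW_i(T)=v_0\,\mathbb EN_T+(v_1-v_0)\,\mathbb EZ_T+O_{b,K}(n^{-1/2})\,T+o(T).\tag{7}$$
Without waiting, the marks of $i$ are i.i.d. with probability $q$, so
$$\frac{\mathbb EN_T}{T}\to\frac1m,\qquad\frac{\mathbb EZ_T}{T}\to\frac{1-(1-q)^d}{m}.\tag{8}$$

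**Fairness.** At most $2b^d$ foreign updates can affect the weight. At a standard profile, (6) shows that one of them is marked with probability at most $\xi=6b^d/K\le6/\log K$. If none is marked, the weight is $b$ for a self-favored update and $1$ otherwise. Thus $v_1\ge b(1-\xi)$ and $v_0\ge1-\xi$, which gives
$$\beta_i\ge(1-\xi)\left[b-(b-1)(1-q)^d\right]-O_{b,K}(n^{-1/2}).$$
The claimed bound follows from (2).

**Incentives.** We show that waiting increases neither rate in (8). This is clear for $N_T$.

For $Z_T$, generate the marks from independent uniform variables $U_\ell$ on $[0,1]$, marking update $\ell$ when $U_\ell\le Y_\ell/K$. Call $\ell$ *naturally marked* if $U_\ell\le X_\ell/K$. Natural marks are i.i.d. with probability $q$, and each is a mark because $Y_\ell\ge X_\ell$.

Charge each self-favored update to the most recent mark of $i$. A mark at $\ell$ receives at most $\min(d,G_\ell)$ charges, where $G_\ell$ is the distance to the next natural mark. The variable $G_\ell$ is geometric with parameter $q$ and is independent of the client's history through job $\ell$. The expected charge per mark is therefore at most $(1-(1-q)^d)/q$.

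The durations of the updates delivered by tick $T$ sum to at most $T$, so their expected number of marks is at most $T/K$. Allowing for the first job,
$$\mathbb EZ_T\le\frac TK\cdot\frac{1-(1-q)^d}{q}+O(1)=T\,\frac{1-(1-q)^d}{m}+O(1).$$

By (7), waiting gains at most $O_{b,K}(n^{-1/2})$ weight per tick. Without waiting, the weight per tick is at least $1/K-O_{b,K}(n^{-1/2})$, because $v_1q/m\ge1/K$. Finally, the long-run total weight per tick stays in $[R-1,R]$, and $R\ge n/K$. Influence can therefore grow by a factor of at most $1+O_{b,K}(n^{-1/2})$. ∎

### B.3 Proof of Theorem 2(b)

**The rule.** Put
$$M=\lceil\sqrt K\rceil,\qquad D=\left\lfloor\tfrac\kappa2\log_bK\right\rfloor,\qquad\psi(y)=\max(y/t-1+c,\,0).$$
Call an update *light* if its duration is below $t/2$. A *path* from $e$ is a sequence $e_1=e,e_2,\dots,e_{M+D}$ in which each update is a parent of the preceding one. It is *admissible* if it has no duration above $t$ and no $D$ consecutive light updates.

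The value of an admissible path is $\psi$ of the mean of its first $M$ durations. The score $h(e)\in[0,c]$ is the largest value of an admissible path from $e$, or zero if there is none. In a full buffer, set
$$W_e=1+h(e)-\frac1{b-1}\sum_{e'\ne e}h(e').$$
These weights are positive and sum to $b$. In a short buffer, set $W_e=1$.

Below, $o(1)$ refers to $K\to\infty$ with $n$ large. It is uniform over $t$, standard profiles, clients and strategies. Terms $o(T)$ refer to $T\to\infty$.

**Step 1: only the client's own path matters.** Work in the tree model for an update $e$ of client $i$. Call a foreign update *suspect* if it, or an ancestor at most $D-1$ generations back, is not light. By (6) and Markov's inequality, this has probability at most $6b^D/t$.

The last $M$ updates of $i$ share their buffers with fewer than $bM$ foreign updates. The probability that any of these is suspect is at most $6bMb^D/t=O(K^{-\kappa/2})$.

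Suppose that none is suspect. Then the other updates in the buffer of $e$ have score zero. Also, an admissible path from $e$ stays on the line of $i$ for its first $M$ updates, since leaving would produce $D$ consecutive light updates.

For update $\ell$ of $i$, let $\bar Y_\ell$ be the mean of its last $M$ durations. Define
$$h_\ell^+=\psi(\bar Y_\ell)\,\mathbf 1[\text{these }M\text{ durations are at most }t],\qquad h_\ell^-=\psi(\bar Y_\ell)\,\mathbf 1[\text{the path along the line of }i\text{ is admissible}].$$
By Lemma 2, for all sufficiently late updates,
$$1+h_\ell^--o(1)\le\mathbb E[W_e\mid\text{trajectory of }i]\le1+h_\ell^++o(1).\tag{9}$$
A steady client of runtime $t$ has $h_\ell^-=c$. This proves the claimed boost.

**Step 2: the weight without waiting.** Let $X$ be a runtime of $i$, with mean $m$. Put $\varepsilon=\Pr[X>t]$, and let $\bar h=\mathbb Eh_\ell^+$ when $i$ does not wait. We claim that $\mathbb Eh_\ell^-\ge\bar h-o(1)$. This is trivial if $\varepsilon=1$. Otherwise put $p=\Pr[X<t/2\mid X\le t]$.

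If $p>2c$, then $\mathbb E[X\mid X\le t]\le(1-c)t$. Conditionally on all $M$ runtimes being at most $t$, their mean has standard deviation at most $t/\sqrt M$. Hence $\bar h\le M^{-1/2}$.

If $p\le2c$, note that $h_\ell^+\ne h_\ell^-$ requires one of two events. Either the first duration above $t$ occurs among the last $D$ positions of the path, or the path has $D$ consecutive light updates. Therefore
$$\bar h-\mathbb Eh_\ell^-\le D\varepsilon(1-\varepsilon)^M+(M+D)(2c)^D\le\frac DM+\frac{(M+D)b^{2/\kappa}}{K}=o(1).$$

In both cases, (9) shows that without waiting the client earns at least $(1+\bar h-o(1))/m$ per tick.

**Step 3: the weight with waiting.** Put $A_\ell=Y_\ell-X_\ell$, and let $A(T)=\sum_{\ell\le N_T}A_\ell$ be the total waiting time. Let $\bar X_\ell$ be the mean of the last $M$ true runtimes, and let $I_\ell$ indicate that they are all at most $t$. Since $\psi$ is $(1/t)$-Lipschitz,
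$$h_\ell^+\le I_\ell\,\psi(\bar X_\ell)+\frac{I_\ell}{Mt}\sum_{j=\ell-M+1}^{\ell}A_j.\tag{10}$$

The first terms in (10) form a bounded stationary $M$-dependent sequence with mean $\bar h$. By the strong law and $N_T\le T$, their sum over $\ell\le N_T$ has expectation $\bar h\,\mathbb EN_T+o(T)$.

For the second terms, condition on the client's history through the delivery of job $j$. The event $I_{j+l}=1$, for $0\le l<M$, requires the next $l$ runtimes to be at most $t$. The expected total coefficient of $A_j$ is thus at most
$$\frac1{Mt}\sum_{l=0}^{M-1}(1-\varepsilon)^l\le\frac{1}{t\max(1,\varepsilon M)}\le\frac{1+K^{-\kappa}}{m}.$$
The last inequality uses
$$m\le t+\varepsilon K\le t\max(1,\varepsilon M)\left(1+\frac{K}{Mt}\right).$$

The strong law also gives $m\,\mathbb EN_T+\mathbb EA(T)\le T+o(T)$. Combining these bounds with (9),
$$\mathbb EW_i(T)\le(1+\bar h+o(1))\,\mathbb EN_T+\frac{1+o(1)}{m}\,\mathbb EA(T)+o(T)\le\frac{1+\bar h+o(1)}{m}\,T+o(T).$$

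By Step 2, waiting raises the client's weight per tick by a factor of at most $1+o(1)$. It changes the total weight per tick by a factor $1+O(1/n)$. The rule is therefore $(1+\zeta)$-strategy-proof for large $K$ and $n$. ∎
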